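# Response Prediction Along a Chain of Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly chooses among $k$ arms with hidden values and public, changing costs, and has regret at most $f=f(T)$. Alaei, Badanidiyuru, Mahdian and Yazdanbod showed that an observer who sees her actions, but no rewards, can also achieve low regret. The observer is then a low-regret agent, and can be observed in turn. We ask how regret accumulates along a chain in which each observer sees only the actions of the one before. Iterating the best known guarantee for one observer, which is tight, bounds the regret of the $n$-th observer by $f+O(n\sqrt{kf}+n^2k)$. We show that this quadratic growth is avoidable. We give an algorithm, using common randomness, under which for all $n$ and $T$ the $n$-th observer has expected regret
$$f+O\Big(\sqrt{(n+\log k)\,kf}+(n+\log k)\,k\Big).$$
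We also prove a lower bound of $f+\Omega(\sqrt{nkf}+nk)$, which matches for every $n\ge\log k$. The lower bound holds even for an observer who watches the agent directly with a delay of $n$ rounds.

## 1 Introduction

The choices of an advertiser reveal what she has learned about her ads. Alaei et al. [1] formalized this with a bandit problem in which arms have unknown values and publicly announced costs. They proved that by watching an agent of regret $f$, and without seeing a single reward, one can play with regret $O(k^4(f+1)\log T)$.

The conclusion of this theorem has the same form as its hypothesis: it turns one low-regret player into another. So the process can be repeated. A new advertiser may follow an established one who sells the same product, and a third may follow the second. Only the first has any data on rewards. How far can her knowledge travel before it is lost?

The obvious approach applies a guarantee for one observer to each link. With the bound of [1], the result is exponential in the depth $n$. Recent work on inverse optimization [2] improves the one-observer bound to $f+O(\sqrt{kf}+k)$. Each link then adds $O(\sqrt k)$ to the square root of the regret, which gives $f+O(n\sqrt{kf}+n^2k)$ at depth $n$. The one-observer bound is tight, so no analysis that treats each predecessor as an arbitrary low-regret agent can do better. Another approach is for every observer to repeat the last arm of its predecessor. This preserves all information, but the costs change, so those who repeat can suffer linear regret. We want everyone in the chain to do well.

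Our main result is that the observers can forward enough information while each of them keeps its regret low. From depth $\log k$ onwards, the optimal regret is
$$f+\Theta\big(\sqrt{nkf}+nk\big),$$
with no other dependence on $T$. Up to constants in the excess over $f$, the chain costs no more than its delay. In particular, when $k\log k=o(f)$, the regret stays at $(1+o(1))f$ down to depth $o(f/k)$, where iteration reaches only $o(\sqrt{f/k})$.

In our algorithm the observers keep identical weights over hypotheses, and they pass updates along by occasionally playing their second choice. The difficulty is that the price of such a signal varies without limit. An update that corrects a small error must not be sent in a round where signalling is expensive, so it may wait arbitrarily long while other updates overtake it. Most of the proof controls this waiting without losing a factor of $\log T$.

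## 2 Related Work

The closest work is [1], whose model is the case $n=1$ of ours. That case is an instance of online inverse linear optimization [3], where regret bounds independent of the horizon were obtained in [4, 5] and made optimal in the dimension in [6, 7]. The strongest result we know for suboptimal agents is due to Sakaue [2, Corollary 8]. For a utility vector in the unit ball of $\mathbb R^d$ and action sets of diameter $O(1)$, his learner's regret exceeds the agent's regret $\Delta$ by $O(\sqrt d+d^{1/4}\sqrt\Delta)$. To apply it here, discard dominated arms as in Section 4, represent arm $i$ by $(e_i,\min_jc^t_j-c^t_i)$, and take the utility vector $(v,1)/\sqrt{k+1}$. This gives the bound $f+O(\sqrt{kf}+k)$ quoted above. These papers have a single learner, and we claim no improvement for $n=1$.

Chains of learners have been studied in statistical models, including Bayesian iterated learning [8], noisy relaying of messages [9], and regression on the predictions of predecessors [10, 11]. Online learning with delayed feedback [12] and over networks with limited bandwidth [13] allows adversarial data, but there the feedback travels separately from the actions. In our model the costs are adversarial, and every message is an action that counts towards the sender's regret. We know of no earlier treatment of this problem.

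We use several known ideas. Hedging over reward hypotheses in order to match a demonstrator is due to Syed and Schapire [14], and Joshi et al. [15] gave an online version with optimistic rates. Our decomposition into scales is a form of chaining [16]; multiscale methods also remove the horizon in [4, 6]. Communication through actions appears in repeated games [17] and multiplayer bandits [18]. Playing an inferior arm with probability inverse to its gap goes back to Abe and Long [19]. Our write-offs of stale updates resemble the revocations in [7], and Zhou [20] also accounts for waiting updates by a hypothetical final step. The lower bound combines the repetition argument of [12] with the large variation of a bounded martingale [21].

## 3 Model

There are $k\ge2$ arms with unknown mean values $v\in[0,1]^k$. At the start of round $t$, a cost vector $c^t$ is announced to everyone. The regret of arm $i$ in this round is
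$$\mathrm{reg}_t(v,i)=\max_{j}(v_j-c^t_j)-(v_i-c^t_i).$$
The agent plays $a_t=a^0_t$, and at the same time observers $1,2,\dots$ play $a^1_t,a^2_t,\dots$. After the round, observer $n$ sees $a^{n-1}_t$ and nothing else. We write $R_n(T)=\sum_{t\le T}\mathrm{reg}_t(v,a^n_t)$.

As in [1], the agent is arbitrary except that $R_0(T)\le f(T)$ for all $T$, where $f$ is a known nondecreasing function. It is enough that this holds in expectation. The observers follow a common algorithm, know their own positions, and share a random string. The values, the costs and the agent's actions are independent of the observers' randomness. Nobody needs to know $T$ or the length of the chain.

Our main result (Theorem 1) is an algorithm with
$$\sqrt{\mathbb E R_n(T)}\le\sqrt{f(T)}+O\big(\sqrt{(n+\log k)k}\big)\qquad\text{for all }n\text{ and }T.$$

## 4 Prediction Algorithm

We first describe an algorithm for a block of $N$ observers, with a parameter $0<\eta\le1/100$. The proof of Theorem 1 joins such blocks together. Put
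$$b=2+\lceil\log_2k\rceil,\qquad D=N+b,\qquad\gamma=10^{-5},\qquad K=1000.$$

**Tests.** Observers only play arms in $A_t=\{i:c^t_i\le1+\min_jc^t_j\}$. An arm outside $A_t$ is worse than the cheapest arm for every $v$. If the agent plays one, observer 1 pretends that she played the cheapest arm. So we assume $a_t\in A_t$.

For a closed dyadic cube $Q\subseteq[0,1]^k$ and $i\in A_t$, let $L_{t,Q}(i)=\min_{x\in Q}\mathrm{reg}_t(x,i)$. This is $0$ for $Q=[0,1]^k$, as $x=e_i$ shows. If $Q$ has side $2^{-m}$ with $m\ge1$, and $Q'$ is its parent, define
$$g_{t,Q}(i)=2^{m-1}\big(L_{t,Q}(i)-L_{t,Q'}(i)\big),\qquad\pi_Q=2^{-m(k+1)}.$$
Then $\sum_Q\pi_Q=1$. The regret is 2-Lipschitz in $x$ for the maximum norm, and every point of $Q'$ is within $2^{-m}$ of $Q$. Hence $0\le g_{t,Q}(i)\le1$. If $Q_1\supset Q_2\supset\cdots$ contain $v$ and $Q_m$ has side $2^{-m}$, telescoping gives
$$\mathrm{reg}_t(v,i)=\sum_{m\ge1}2^{1-m}g_{t,Q_m}(i).\tag{1}$$
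It therefore suffices to compete with the agent on each *test* $g_{t,Q}$. We write $g_t(i)$ for the vector $(g_{t,Q}(i))_Q$. Inequalities and absolute values of such vectors are coordinatewise.

**Choosing an arm.** All observers hold the same positive vector $u=(u_Q)_Q$, initially $u_Q=\sqrt{\pi_Q}$. Let $u^t$ be its value at the start of round $t$, and let $\|\cdot\|$ be the Euclidean norm. Define
$$M_u(\xi)=\sum_Qu_Q^2\xi_Q,\qquad M_t=M_{u^t},\qquad m_t(i)=M_t(g_t(i)).$$
Let $p_t$ and $q_t$ be the arms of $A_t$ with the smallest and second smallest $m_t$, with ties broken by index. If $|A_t|=1$ or $m_t(q_t)=0$, the round is *trivial*: everyone plays $p_t$ and nothing else happens. Otherwise put
$$r_t=\sqrt{m_t(q_t)},\qquad\epsilon_t=\max\Big\{\eta,\ 1-\frac{m_t(p_t)}{m_t(q_t)}\Big\},\qquad\rho_t=\eta/\epsilon_t.$$
The round is *close* if $\epsilon_t\le1/2$ and *clear* otherwise.

A shared coin makes the round a *tick* with probability $\rho_t$. If it is not a tick, everyone plays $p_t$. In a tick, each observer sends one bit by playing $p_t$ for 0 and $q_t$ for 1. In a close tick, a fresh shared coin exchanges these two meanings with probability $1/2$. Thus in a close tick every observer's arm is uniform on $\{p_t,q_t\}$, whatever bit it sends.

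**Channels.** For each $\ell\in\mathbb Z$ there is a channel of *size* $4^\ell$. The *home* of tick $t$ is the channel whose size $S_t$ satisfies
$$S_t/4<\epsilon_tr_t\le S_t.\tag{2}$$
A tick first arrives at its home. Each channel alternates between *carrying* an arriving tick and passing it to the next higher channel, and it carries its first arrival. Every tick is carried by exactly one channel, because only finitely many channels have had an arrival before it.

For each channel, time is divided into *frames*. A frame ends with the round in which the channel carries its $D$-th tick of that frame. At most $2D$ ticks arrive at a channel during one frame.

In each frame the channel transmits a $b$-bit *word*, which observer 1 knows when the frame begins. In the $i$-th tick carried in the frame, observer 1 sends bit $i$ of the word, or 0 if $i>b$. Observer $j>1$ sends the bit that observer $j-1$ sent in the previous such tick, or 0 if $i=1$. As $D=N+b$, all observers know the word when the frame ends.

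The all-zero word is *blank*, and every channel's first word is blank. A round is *busy* if the channel that would carry it, were it a tick, has a nonblank word. In a tick that is not busy, everyone sends 0.

**Bets.** After tick $t$, observer 1 draws a vector $\xi_t$, called a *bet*, from the following table. Here $h_t=\frac{m_t(q_t)}{m_t(a_t)}\,g_t(a_t)$.

| Type | Available when | Probability | $\xi_t$ |
|---|---|---|---|
| A | $a_t\ne p_t$ | $1/2$ | $g_t(p_t)-(1+\eta)h_t$ |
| B | the round is close | $\rho_t/4$ | $g_t(q_t)-g_t(p_t)-2\epsilon_th_t$ |
| C | the round is clear and busy | $\rho_t/2$ | $g_t(q_t)$ |

With the remaining probability the bet is blank and $\xi_t=0$. Type A records a disagreement with the agent, and types B and C record the loss caused by signalling. Given $t$, a nonblank bet is determined by its type and by $a_t$, so we encode it as a nonblank word. A blank bet is encoded as the blank word.

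**Tickets.** Each tick $t$ opens a *ticket* on its home channel, with weight $\omega_t=1/(2D)$ and counter $H_t=0$. To *apply* a vector $\xi$ for ticket $t$ means to set
$$u_Q\leftarrow u_Q\exp(\gamma\omega_t\epsilon_t\xi_Q)\quad\text{for all }Q$$
and close the ticket. To *write off* the ticket means to apply $g_t(p_t)+g_t(q_t)$. This vector is at least $\xi_t$, and everyone knows it without being told the bet. The weight and counter of a closed ticket never change again.

> **Algorithm 1: Prediction algorithm for one block**
>
> In each round, play as described above. After a tick, open its ticket and draw its bet. If the tick ends a frame of channel $\ell$, do the following.
>
> 1. Suppose the word just transmitted belongs to a ticket $t$ that is still open. If the word is blank, close the ticket. Otherwise perform a *settlement of size $4^\ell$*:
>    - (a) add $4^\ell$ to the counter of every open ticket on a lower channel;
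>    - (b) write off every such ticket $s$ with $H_s\ge Kr_s$, lowest channel first;
>    - (c) apply $\xi_t$ for ticket $t$.
> 2. Draw a shared uniform $i\in[2D]$. If the $i$-th ticket opened on channel $\ell$ in this frame exists and is open, *select* it: give it weight 1 and make its bet the next word. Otherwise the next word is blank. Give weight 0 to all other open tickets of the channel and close them.

By induction, every observer can compute $u$, the frames, and the weights and counters of all tickets. The algorithm is not computationally efficient. If $T$ is known, it can be made finite by dropping the cubes of side less than $1/T$, which by (1) costs $O(1)$ regret.

### 4.1 Regret Analysis

Lemma 1 shows that the bets dominate each observer's excess loss. Lemma 2 shows that $u$ changes little while a ticket waits. Lemma 3 uses this to bound $\|u\|$, and hence the sum of the bets. Throughout, we fix $T$, the costs and the agent's actions. The first $T$ rounds then have finitely many outcomes, so all expectations are finite.

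If $a_t\ne p_t$, then $m_t(a_t)\ge m_t(q_t)$ and $h_t\le g_t(a_t)$. In a close round, $m_t(a_t)\ge m_t(q_t)/2$ and $h_t\le2g_t(a_t)$. In both cases $M_t(h_t)=r_t^2$. Consequently every vector $\xi$ applied for ticket $t$ satisfies
$$|\xi|\le3,\qquad M_t(|\xi|)\le3r_t^2.\tag{3}$$
Also $\epsilon_t-\eta\le1-m_t(p_t)/m_t(q_t)\le\epsilon_t$. The first inequality for type A, and the second for type B, give
$$M_t(\xi_t)\le-\epsilon_tr_t^2\quad\text{for bets of types A and B.}\tag{4}$$
In rounds that are not ticks we set $\epsilon_t\xi_t=0$.

**Lemma 1.** *For every observer $j\le N$ and every round $t$,*
$$\mathbb E\,g_t(a^j_t)-(1+3\eta)g_t(a_t)\le\frac2\eta\,\mathbb E[\epsilon_t\xi_t].$$

*Proof.* Condition on everything before round $t$. In a trivial round, either $p_t=a_t$ or $g_t(p_t)=0$, and the inequality holds. In any other round, define $y=\frac{\rho_t}2(g_t(q_t)-g_t(p_t))$ if the round is close, $y=\rho_tg_t(q_t)$ if it is clear and busy, and $y=0$ otherwise. Then $\mathbb E\,g_t(a^j_t)\le g_t(p_t)+y$. Since $\rho_t\epsilon_t=\eta$, the table gives
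$$\frac2\eta\mathbb E[\epsilon_t\xi_t]=\mathbf 1[a_t\ne p_t]\big(g_t(p_t)-(1+\eta)h_t\big)+y-\mathbf 1[\text{close}]\,\eta h_t.$$
The first term is at least $g_t(p_t)-(1+\eta)g_t(a_t)$, whether or not $a_t=p_t$. The last term is at least $-2\eta g_t(a_t)$. ∎

For the analysis only, we add a *final step* after round $T$, which writes off all open tickets, lowest channel first. Let $\hat u$ be the resulting vector.

**Lemma 2.** *Suppose ticket $t$ is open, and consider a moment at the end of a round or just before a vector is applied for $t$. Then*
$$\|u-u^t\|\le\min\big\{r_t/2,\ \gamma(192S_t+20H_t)\big\}.$$

*Proof.* We need an estimate for a single application, and a bound on the settlements that can overtake a ticket.

**Claim 1.** *Suppose $d=\|u-u^t\|\le r_t$, and applying $\xi$ for ticket $t$ turns $u$ into $u'$. With $\theta=\gamma\omega_t\epsilon_t$,*
$$\|u'-u\|\le12\gamma\omega_tS_t,\tag{5}$$
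$$\|u'\|^2-\|u\|^2\le\min\big\{25\theta r_t^2,\ \ 2\theta M_t(\xi)+18\theta dr_t+144\theta^2r_t^2\big\}.\tag{6}$$

*Proof.* Consider the seminorm $x\mapsto(\sum_Qx_Q^2|\xi_Q|)^{1/2}$. By (3), it is at most $\sqrt3r_t$ at $u^t$ and at most $\sqrt3d$ at $u-u^t$. The triangle inequality gives $M_u(|\xi|)\le12r_t^2$, and so $M_u(\xi^2)\le36r_t^2$. Cauchy–Schwarz, applied to $u-u^t$ and $u+u^t$, gives
$$|M_u(\xi)-M_t(\xi)|\le\sqrt3d\cdot\sqrt3(2r_t+d)\le9dr_t.$$
For $|z|\le1$ we have $|e^z-1|\le2|z|$ and $e^z\le1+z+z^2$. The first yields $\|u'-u\|\le12\theta r_t$, and (2) gives (5). The second yields
$$\|u'\|^2-\|u\|^2\le2\theta M_u(\xi)+144\theta^2r_t^2.$$
Both bounds in (6) follow, the first because $144\theta\le1$. ∎

**Claim 2.** *Let ticket $t$ be on channel $\ell$. The settlements on channels at most $\ell$ that take place while it is open have total size at most $8S_t$.*

*Proof.* The rounds in which the ticket is open form an interval contained in two frames of channel $\ell$. Let $\nu_s$ be the number of ticks that channel $\ell-s$ carries in this interval, so $\nu_0\le2D$. Channel $\ell-s-1$ passes up at least $\nu_{s+1}-1$ ticks, and at most $2\nu_s+1$ ticks arrive at channel $\ell-s$. Hence $\nu_{s+1}+2\le2(\nu_s+2)$, and $\nu_s\le2^s(2D+2)$.

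So channel $\ell-s$ ends at most $\nu_s/D+1\le4\cdot2^s$ frames in the interval. The total size is at most $\sum_{s\ge0}4\cdot2^s4^{-s}S_t=8S_t$. ∎

We now prove the lemma by induction on time. We may assume that (5) holds for all earlier applications. The open tickets of a channel have total weight at most 2, since at most one is selected and at most $2D$ are not. Therefore a completed settlement of size $S$ has moved $u$ by at most
$$12\gamma\Big(S+2\sum_{s\ge1}4^{-s}S\Big)=20\gamma S.$$

Let $H^-\le H_t$ be the total size of the settlements completed on higher channels since ticket $t$ was opened. The ticket is still open, so $H^-<Kr_t$. By Claim 2, completed settlements have moved $u$ by at most $20\gamma(8S_t+H^-)$.

If a settlement or the final step is in progress, then so far it has applied vectors only on channels no higher than that of $t$. These have moved $u$ by at most $12\gamma\cdot2\cdot\frac43S_t=32\gamma S_t$. In total, $\|u-u^t\|\le\gamma(192S_t+20H^-)$. Since $S_t<4r_t$ by (2), this is at most $\gamma(768+20K)r_t\le r_t/2$. ∎

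**Lemma 3.** $\mathbb E\|\hat u\|^2\le8$.

*Proof.* Let $\Phi=\|u^{T+1}\|^2$ be the squared norm before the final step. Let $Z$ be the sum of the squared sizes of all settlements, and let $Z_C$ be the part that comes from bets of type C. Weights and counters below are taken at the end of round $T$. We first show
$$\sum_t\omega_tS_tH_t\le Z.\tag{7}$$
Consider a settlement of size $S$ and the tickets that are open at that time on one lower channel. At most one is already selected, at most one is selected later, and the rest end with total weight at most 1. So the settlement contributes at most $S\sum_{s\ge1}3\cdot4^{-s}S=S^2$ to the left side. This proves (7).

Next we add up the changes in $\|u\|^2$. By (6), a write-off in step 1(b) increases it by at most
$$25\gamma\omega_tS_tr_t\le25\gamma\omega_tS_tH_t/K=0.025\,\gamma\omega_tS_tH_t.$$
In step 1(c) we have $\omega_t=1$. By (6) and Lemma 2, the increase is at most
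$$2\gamma\epsilon_tM_t(\xi_t)+18\gamma^2S_t(192S_t+20H_t)+144\gamma^2S_t^2
=\gamma\big(2\epsilon_tM_t(\xi_t)+0.036\,S_t^2+0.0036\,S_tH_t\big).$$
For types A and B, (2) and (4) give $2\epsilon_tM_t(\xi_t)\le-S_t^2/8$. For type C we have $\epsilon_t>1/2$, so $2\epsilon_tM_t(\xi_t)=2\epsilon_tr_t^2\le4S_t^2$. Summing and using (7),
$$\Phi\le1+\gamma\Big(-\frac{Z-Z_C}8+4Z_C+0.061\,Z\Big)\le1+\gamma\Big(5Z_C-\frac Z{16}\Big).\tag{8}$$

If ticket $t$ is open after round $T$, then $r_t\le\|u^t\|\le\sqrt\Phi+r_t/2$ by Lemma 2. Hence
$$S_t<4r_t\le8\sqrt\Phi.\tag{9}$$

**Claim 3.** $\mathbb EZ_C\le\frac1{100}\mathbb E[Z+35\Phi]$.

*Proof.* Let $W$ be the sum of $S_t^2$ over all selected tickets with nonblank bets. Those that are settled contribute $Z$. Those written off in step 1(b) have weight 1 and $S_t<4r_t\le4H_t/K$, so by (7) they contribute at most $4Z/K$. Those still open lie on distinct channels, so by (9) they contribute at most $\frac{16}{15}\cdot64\Phi$. Thus $W\le2Z+70\Phi$.

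A nonblank word makes at most $D$ ticks busy, and their homes are no higher than its channel. So $\sum_{\text{busy ticks}}S_t^2\le DW$. A busy tick receives a bet of type C with conditional probability at most $\eta$, because $\rho_t/2<\eta$ in a clear round.

The weight of a ticket changes at most once, to 1 with probability $1/(2D)$ and to 0 otherwise, by a fresh draw. It is therefore a martingale, and
$$\mathbb E[\omega_t\mid\text{history up to and including the draw of }\xi_t]=\frac1{2D}.\tag{10}$$
Together these facts give
$$\mathbb EZ_C\le\mathbb E\sum_{t\text{ of type C}}\omega_tS_t^2\le\frac\eta{2D}\,\mathbb E\sum_{\text{busy ticks}}S_t^2\le\frac\eta2\,\mathbb EW.$$
The claim follows from $\eta\le1/100$. ∎

Substituting Claim 3 into (8) leaves a negative coefficient on $\mathbb EZ$. So $\mathbb E\Phi\le1+2\gamma\,\mathbb E\Phi$, and $\mathbb E\Phi\le2$. By (5) and (9), the final step moves $u$ by at most $12\gamma\cdot2\cdot\frac43\cdot8\sqrt\Phi\le\sqrt\Phi$. Hence $\|\hat u\|^2\le4\Phi$. ∎

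**Lemma 4.** *Under Algorithm 1, every observer $j\le N$ satisfies*
$$\mathbb ER_j(T)\le(1+3\eta)R_0(T)+\frac{14Dk}{\gamma\eta}.$$

*Proof.* After the final step, each ticket $t$ has added at least $\gamma\omega_t\epsilon_t\xi_{t,Q}$ to $\ln u_Q$. This includes tickets closed without an application, for which $\omega_t\xi_t=0$. By Lemma 3, Jensen's inequality and (10),
$$\ln8\ge\mathbb E\ln\hat u_Q^2\ge\ln\pi_Q+\frac\gamma D\sum_{t\le T}\mathbb E[\epsilon_t\xi_{t,Q}].$$
Lemma 1 now gives, for every $Q$,
$$\mathbb E\sum_{t\le T}g_{t,Q}(a^j_t)\le(1+3\eta)\sum_{t\le T}g_{t,Q}(a_t)+\frac{2D}{\gamma\eta}\ln\frac8{\pi_Q}.\tag{11}$$
Take $Q=Q_m$, multiply by $2^{1-m}$, and sum over $m$ using (1). The lemma follows because
$$\sum_{m\ge1}2^{1-m}\ln(8/\pi_{Q_m})=(4k+10)\ln2\le7k.\qquad∎$$

**Theorem 1.** *There is an algorithm for the observers such that, for all $n\ge1$ and $T\ge1$,*
$$\mathbb ER_n(T)\le f(T)+O\Big(\sqrt{(n+\log k)\,k\,f(T)}+(n+\log k)\,k\Big),$$
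*with an absolute implied constant.*

*Proof.* Consider one block. Suppose the player it watches acts independently of the block's randomness and has expected regret at most $F(t)$ at every time $t$, where $F$ is known and nondecreasing. Phase 0 consists of the rounds with $F(t)\le Dk$. Phase $i\ge1$ consists of the rounds with $4^{i-1}Dk<F(t)\le4^iDk$. In phase $i$ the block runs a fresh copy of Algorithm 1 with $\eta=2^{-i}/100$.

The watched player's expected regret within phase $i$ is at most $4^iDk$. Condition on that player's actions and apply Lemma 4. On any initial part of phase $i$, each observer's expected regret exceeds that of the watched player by at most $C2^iDk$, where $C=1+1400/\gamma$. If $T$ lies in phase $I$, then $2^IDk\le Dk+2\sqrt{DkF(T)}$. Summing over phases, each observer of the block has expected regret at most
$$F(T)+4C\sqrt{DkF(T)}+2CDk\le\big(\sqrt{F(T)}+2C\sqrt{Dk}\big)^2.\tag{12}$$

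Now cut the chain into consecutive blocks $s=0,1,2,\dots$ with independent randomness. Block $s$ has $2^sb$ observers, so its frame length is $D_s\le2^{s+1}b$. Block 0 watches the agent and uses $F=f$. Each later block watches the last observer of the previous block, and uses that block's bound (12) as its function $F$.

If observer $n$ is in block $s$, then $2^sb<n+b$. By induction on $s$,
$$\sqrt{\mathbb ER_n(T)}\le\sqrt{f(T)}+2C\sum_{s'\le s}\sqrt{D_{s'}k}=\sqrt{f(T)}+O\big(\sqrt{(n+b)k}\big).$$
Squaring completes the proof. ∎

*Remark.* One may let the first $\lceil\sqrt b\rceil$ observers run the algorithm of [2] and start the blocks after them. This adds $O(\sqrt{bk})$ to the square root of all later regrets. It replaces $n+\log k$ in Theorem 1 by $\min\{n^2,\,n+\log k\}$, so up to constants the bound is at no depth worse than iteration.

### 4.2 Networks and wrong predictions

An observer's strategy does not depend on who is watching it. Theorem 1 therefore extends to any directed network of observers. As in [1], it also bounds how often an observer fails to predict the agent's arm when the best arm is well separated.

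**Theorem 2.** *Suppose each observer in a network knows its distance from the agent, and knows a player it can see that is one step closer. Then the observers can play so that each one at distance $n$ satisfies the bound of Theorem 1. Suppose also that in every round all arms but one have regret at least $\delta>0$. Then the expected number of rounds up to $T$ in which such an observer differs from the agent is $O\big((f(T)+(n+\log k)k)/\delta\big)$.*

*Proof.* An observer at distance $n$ runs the strategy for position $n$ on the actions of its chosen player. Every path from the agent in the resulting tree is a chain, so Theorem 1 applies. Whenever the observer and the agent differ, at least one of them has regret $\delta$ or more. The number of such rounds is thus at most $(R_0(T)+R_n(T))/\delta$. ∎

The proof of (11) used only that the tests take values in $[0,1]$ and are known at the start of each round. It therefore applies to any finite class $\mathcal H$ of $[0,1]$-valued loss functions on public contexts and $k$ actions, with $\pi$ uniform. If the agent's total loss under the true member of $\mathcal H$ is at most $f$, the proof of Theorem 1 gives the $n$-th observer expected loss at most
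$$\Big(\sqrt f+O\big(\sqrt{(n+\log k)\ln(8|\mathcal H|)}\big)\Big)^2.$$

## 5 Lower bound

By induction on $n$, the arm $a^n_t$ depends only on the observers' randomness, the costs $c^1,\dots,c^t$, and the actions $a_1,\dots,a_{t-n}$. The next theorem uses nothing else about the chain. It holds even if the intermediate observers ignore their own regret and may send arbitrary messages, one link per round.

**Theorem 3.** *Let $n\ge1$, $k\ge2$ and $F\ge0$. For any strategies of the observers there are values, costs and agent actions over $T=O(F+nk)$ rounds such that $R_0(T)=F$ and*
$$\mathbb ER_n(T)\ge F+\frac1{16}\sqrt{n(k-1)F}+\frac18n(k-1).$$

*Proof.* We construct a random instance in which $R_0(T)=F$ always and the bound holds on average. Some realization then has both properties.

Arm $k$ has value 0 and cost 0. There are $k-1$ independent stages. In stage $i$, all arms other than $i$ and $k$ cost 2. Put $B=F/(k-1)$ and $J=\lfloor\sqrt{B/n}\rfloor$.

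For stage $i$, run a symmetric random walk from $x_0=1/2$ with steps $\pm1/(4J)$. Stop at the first time $\tau$ at which it reaches $1/4$ or $3/4$ or has made $J^2$ steps. If $J=0$, take $\tau=0$. Then set $v_i=1$ with probability $x_\tau$, and $v_i=0$ otherwise. Given the walk up to a time $s\le\tau$, the mean of $v_i$ is $x_s$.

One of $\tau$ and $(4J(x_\tau-\frac12))^2$ always equals $J^2$, and by optional stopping they have the same mean. Hence $\mathbb E\tau\ge J^2/2$.

The stage has three parts. Below, utility means value minus cost.

1. For each step $s\le\tau$ there are $n$ rounds in which arm $i$ costs $x_{s-1}$. The agent plays $i$ in all of them if $x_s>x_{s-1}$, and plays $k$ otherwise. During these rounds observer $n$ has no information about step $s$, so its expected utility is at most 0. The agent's expected utility is $1/(8J)$ per round. Her expected advantage in this part is at least $nJ/16$. Her regret is at most $nJ^2\le B$ for either value of $v_i$.

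2. We raise the agent's regret in this stage to exactly $B$ for both values of $v_i$. Let $0<y\le1/4$. A round in which arm $i$ costs $y$ and she plays $i$ adds $y$ to her regret if $v_i=0$, and nothing otherwise. A round in which it costs $1-y$ and she plays $k$ adds $y$ if $v_i=1$, and nothing otherwise. At most $2\lceil4B\rceil$ such rounds suffice, and they are determined by the walk. Since $x_\tau\in[1/4,3/4]$, her arm maximizes expected utility given the walk. So the observer does no better in expectation.

3. There are $n$ rounds in which arm $i$ costs $x_\tau$ and the agent plays optimally. Her expected utility is $x_\tau(1-x_\tau)\ge3/16$ per round. The observer's is at most 0, because these actions have not yet reached it.

We fill each stage to a fixed length $O(B+n)$ with idle rounds, in which the agent plays $k$ and all other arms cost 2. Her regret in each stage is exactly $B$, and her expected advantage is at least
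$$\frac{n(J+3)}{16}\ge\frac{\sqrt{nB}}{16}+\frac n8.$$
The difference $R_n(T)-R_0(T)$ equals her total advantage in utility. Summing over the stages proves the theorem. ∎

The instance obeys the constant bound $f\equiv F$. It also obeys any nondecreasing $f$ if we take $F=f(T_0)$ and begin with $T_0$ idle rounds.

For $n=1$, Theorem 3 gives $\sqrt{\mathbb ER_1(T)}\ge\sqrt F+\sqrt{k-1}/32$. Iterating any worst-case guarantee for one observer $n$ times therefore yields at least $(\sqrt F+n\sqrt{k-1}/32)^2$. This is the quadratic barrier described in the introduction.

## 6 Conclusion

We asked how regret grows when the observer of a low-regret agent is observed in turn. At every depth $n\ge\log k$ the answer is $f+\Theta(\sqrt{nkf}+nk)$, and one algorithm attains it at all these depths and all horizons at once.

For $n<\log k$ we have not determined the exact order. With the remark after Theorem 1, our upper and lower bounds on the excess over $f$ differ by a factor of at most $O(\sqrt{\log k})$. The gap comes from the $\log k$ bits needed to name an arm. It is also open whether the same rate can be reached in polynomial time, without common randomness, or without knowledge of $f$.
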